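\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\law}{\mathcal{L}}
\newcommand{\td}{\stackrel{d}{\rightarrow}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\noindent{\bf\Large How many alternatives can a goodness-of-fit test detect in a sparse multinomial model?}

\vspace{20pt}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\noindent{\bf Abstract.}
Chang, Li and Qi proposed to strengthen Pearson's test for sparse data by combining its quadratic part with one weighted linear statistic. We ask whether any other test can gain more. Take an alternative on $k\to\infty$ cells whose standardized deviations are bounded by a constant times their root mean square, and consider all rearrangements of these deviations. We find the exact exponential order of the largest proportion of them against which a test of level $\alpha$ can have power $\beta$. The noncentrality may range from a sufficiently large constant up to order $\sqrt k$. The null hypothesis is arbitrary if the relative perturbations tend to zero uniformly. For equiprobable cells we also treat perturbations of fixed size that keep all probabilities of order $1/k$. According to the regime, the exponent is given by a rate--distortion function, a sub-Gaussian constant or a Poisson variational problem. In each regime it is attained by combining Zelterman's $D^2$ statistic with a single linear statistic. For strictly sub-Gaussian alternatives with diverging noncentrality, and expected counts much larger than $k^{-1/2}$, we also prove a complete class theorem for this criterion, and show that no test improves uniformly on those of Chang, Li and Qi in its two-sided version.

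\section{Introduction}

Let $n$ independent observations be classified into $k$ cells, with counts $o_1,\dots,o_k$. The null hypothesis specifies positive cell probabilities $p_1,\dots,p_k$, and $e_i=np_i$ are the expected counts. Pearson's statistic \cite{Pearson} splits into a quadratic part and a linear part,
\[
\mathcal X_n^2=S_{n1}+S_{n2},\qquad
S_{n1}=\sum_{i=1}^k\frac{(o_i-e_i)^2-(o_i-e_i)}{e_i},\qquad
S_{n2}=\sum_{i=1}^k\frac{o_i-e_i}{e_i}.
\]
For equiprobable cells $S_{n2}=0$. For unequal cells the linear part can make the test badly biased (Haberman \cite{Haberman}). The quadratic part alone is, up to centering, the $D^2$ statistic of Zelterman \cite{Zelterman}.

Chang, Li and Qi \cite{CLQ} obtained normal limits for these statistics when $k$ may be much larger than $n$. They also introduced the statistics $S_{n1}+c|\overline S_{n2}|$, where
\[
\overline S_{n2}=\sum_{i=1}^k\frac{c_i(o_i-e_i)}{e_i},\qquad c_i\ge0,\quad \sum_{i=1}^kc_i=k .
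\]
With weights that are constant on a block of cells and zero elsewhere, their simulations show large gains over Pearson's test, even for equiprobable cells. They left the theory of the power function open, and observed that no value of $c$ appears to be best.

These gains depend on how the alternative is placed relative to the block, whereas Pearson's test for equiprobable cells has the same power against all $k!$ relabellings of an alternative. This raises two questions. Against how many relabellings can a test do better than Pearson's? Can a more elaborate test, using many linear statistics, scans or polynomials of high degree, cover more of them than one linear term does?

Earlier work gives partial answers. Holst \cite{Holst} proved the optimality of Pearson's test among symmetric divisible statistics, for equiprobable cells and $n/k$ tending to a positive constant. Algeri and Khmaladze \cite{AK} showed that, for sparse Poisson counts and contiguous alternatives, divisible statistics are dominated by weighted linear ones. Janssen \cite{Janssen} considered arbitrary tests and proved that, at distance $n^{-1/2}$, the power function is nearly flat outside a finite-dimensional space of directions. The closest result is due to Kock and Preinerstorfer \cite[Proposition 5.2]{KP}. For a $k$-dimensional Gaussian mean, they showed that a test can exceed the power of the chi-squared test by $\delta$ on at most a fraction $2\exp\{-\delta^2(k-1)/(2r^2)\}$ of the sphere of radius $r$. Their proof rests on rotation invariance and concentration on the sphere. Related bounds for testing correlation with limited communication were obtained by Sahasranand and Tyagi \cite{ST}.

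In this paper we answer both questions on the exponential scale, for arbitrary tests and for the bounded alternatives described in Section 2. Unlike the bound on the Gaussian sphere, the answer depends on the shape of the alternative. It extends to $k$ of order $n^2$ or larger, where the relevant limits need not be normal. In all cases covered, $S_{n1}$ and one linear statistic attain the optimal exponent.

The main tool is Lemma \ref{pin}. It shows that a test which is powerful on a set of alternatives of relative size $\exp(-L)$ is nearly as powerful against a \emph{product} prior of relative entropy about $L$. No constant factor is lost in the power or in the entropy. The proof combines two known devices. One is conditioning on randomly chosen coordinates (Montanari \cite{Montanari}, Raghavendra and Tan \cite{RT}, Austin \cite{Austin}). The other is comparison of a noisy channel with an erasure channel (see Polyanskiy and Wu \cite{PW}). Unruh's presampling method in cryptography \cite{Unruh} has a similar purpose.

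Section 2 states the results, Section 3 gives examples, and Section 4 contains some concluding remarks. The proofs are in the Appendix.

\section{Main results}

Limits are taken as $n\to\infty$, with $k=k_n\to\infty$. Put $e_*=\min_ie_i$ and $\sqrt p=(\sqrt{p_1},\dots,\sqrt{p_k})$. We write $\Phi$ for the standard normal distribution function and $z_a=\Phi^{-1}(1-a)$. The variables $Z_1,Z_2$ are independent and standard normal. The level $\alpha\in(0,1)$ is fixed, and for $\beta\in(\alpha,1)$ we put $d=z_\alpha-z_\beta>0$.

An alternative is described by a size $\rho=\rho_n>0$ and a shape $x=(x_1,\dots,x_k)$, which depends on $n$. We always assume that, for a constant $M$ and a distribution $G$,
\begin{equation}\label{shape}
\sum_ix_i=0,\qquad \sum_ix_i^2=k,\qquad \max_i|x_i|\le M,\qquad \frac1k\sum_i\delta_{x_i}\Rightarrow G,
\end{equation}
and that
\begin{equation}\label{size}
\lambda_n:=k\rho^2\to\lambda\in(0,\infty],\qquad \frac{\lambda_n}{\sqrt{2k}}\to\tau\in[0,\infty).
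\end{equation}
For a permutation $\pi$ let $x_\pi=(x_{\pi(1)},\dots,x_{\pi(k)})$. The alternatives under study are the $q(x_\pi)$, where
\[
q_i(y)=\frac{e_i+\rho\sqrt{e_i}\,y_i}{\sum_j(e_j+\rho\sqrt{e_j}\,y_j)} .
\]
Put $\varepsilon_n=\rho/\sqrt{e_*}$. For equiprobable cells $q_i(x)=(1+\varepsilon_nx_i)/k$, the $q(x_\pi)$ are the relabellings of $q(x)$, and $\lambda_n$ is the usual noncentrality $n\sum_i(q_i-p_i)^2/p_i$. We consider local and fixed alternatives:
\begin{itemize}
\item[(L)] $p$ is arbitrary and $\varepsilon_n\to0$;
\item[(F)] the cells are equiprobable, $\varepsilon_n\to\varepsilon\in(0,\infty)$, and $\liminf_n\min_i(1+\varepsilon_nx_i)>0$.
\end{itemize}

A test $\phi$ is any function of the counts with values in $[0,1]$. The proportion of rearrangements that it detects with power $\beta$ is
\[
V_n(\phi,\beta)=\frac1{k!}\#\{\pi:\ \E_{q(x_\pi)}\phi\ge\beta\},
\]
and we put
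\[
V_n^*(\beta)=\max\{V_n(\phi,\beta):\ \E_p\phi\le\alpha\}.
\]
Call a test \emph{quadratic-linear} if it rejects when $aS_{n1}+b\overline S_{n2}$ exceeds a constant, for some $a,b\ge0$ and some weights $c_i$, with randomization allowed at equality. Since $\sum_i(o_i-e_i)=0$, adding a common multiple of $e_i$ to the weights does not change the sum. Hence every linear form in the $o_i-e_i$ is a positive multiple of some $\overline S_{n2}$.

The exponents involve the following quantities, where $\xi$ has distribution $G$:
\[
\kappa_G(t)=\log\E\exp(t\xi),\qquad I_G(m)=\sup_t\{tm-\kappa_G(t)\},\qquad s_G^2=\sup_{t\ne0}\frac{2\kappa_G(t)}{t^2}\ge1,
\]
\[
R_G(v)=\inf\{I(\xi;U):\ \E(\xi-U)^2\le v\}.
\]
Here $I(\cdot\,;\cdot)$ is mutual information, so that $R_G$ is Shannon's rate--distortion function. The law $G$ is strictly sub-Gaussian if $s_G=1$. Let $J_G$ be the interior of the convex hull of the support of $G$.

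\begin{theorem}\label{local}
Assume \eqref{shape}, \eqref{size} and {\rm(L)}, and let $\alpha<\beta<1$.

{\rm(i)} If $\lambda=\infty$, then
\[
\frac{\lambda_n}{k}\log V_n^*(\beta)\to-\frac{(d^2-\tau^2)_+}{2s_G^2}.
\]

{\rm(ii)} If $d^2<\lambda<\infty$, then
\[
\frac1k\log V_n^*(\beta)\to-R_G\Big(1-\frac{d^2}{\lambda}\Big).
\]
Both limits are unchanged if the maximum defining $V_n^*$ is restricted to quadratic-linear tests.
\end{theorem}

Part (ii) concerns the distance $n^{-1/2}$ of Janssen's theorem. Part (i) covers all larger distances up to the order at which $S_{n1}$ has nontrivial power. For equiprobable cells, the tests used to attain (i) have weights that are constant on one block and zero elsewhere. This is the form proposed in \cite{CLQ}, but our block has only about $k/\lambda_n$ cells.

Under (F), condition \eqref{size} means that $n^2/(2k)\to\theta:=\tau^2/\varepsilon^4<\infty$. This is outside the range of the normal limits in \cite{CLQ}. For a finite list of pairs $(a_j,m_j)$ with $a_j>0$ and $m_j\in J_G\setminus\{0\}$, consider testing
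\begin{equation}\label{poisson}
\mathrm{Poi}(\theta)\otimes\bigotimes_j\mathrm{Poi}(a_j)
\quad\text{against}\quad
\mathrm{Poi}\big(\theta(1+\varepsilon^2)\big)\otimes\bigotimes_j\mathrm{Poi}\big(a_j(1+\varepsilon m_j)\big).
\end{equation}
Let $\Lambda(\beta)$ be the infimum of $\sum_ja_jI_G(m_j)$ over the lists for which the most powerful level $\alpha$ test of \eqref{poisson} has power greater than $\beta$. Taking one large $a_j$ shows that $\Lambda(\beta)$ is finite.

\begin{theorem}\label{fixed}
Assume \eqref{shape}, \eqref{size} and {\rm(F)}, and let $\alpha<\beta<1$. Then
\[
\frac nk\log V_n^*(\beta)\to-\Lambda(\beta).
\]
The limit is unchanged if the maximum is restricted to quadratic-linear tests.
\end{theorem}

The tests above are tuned to one distance, one shape and one power. We next compare tests at all of these simultaneously. Assume that
\begin{equation}\label{counts}
ke_*^2\to\infty .
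\end{equation}
For equiprobable cells this is the condition $k=o(n^2)$ of \cite{CLQ}. Together with \eqref{size} it implies (L). Fix weights $w=(w_1,\dots,w_k)$ with
\begin{equation}\label{weights}
\sum_iw_i=0,\qquad\sum_iw_i^2=1,\qquad \max_i|w_i|+|\ip{w}{\sqrt p}|=O(k^{-1/2}).
\end{equation}
Such weights exist for every $p$; see \eqref{place}. With $\sigma_{n1}^2=2(k-1)(n-1)/n$, put
\begin{equation}\label{Z}
Z_{n1}=\frac{S_{n1}-(k-1)}{\sigma_{n1}},\qquad Z_{n2}=\sum_iw_i\frac{o_i-e_i}{\sqrt{e_i}} .
\end{equation}
For a convex set $K\subset\mathbb R^2$, let $\phi_n^K$ be the test that rejects when $(Z_{n1},Z_{n2})\notin K$.

The two-sided criterion $V_n^\pm(\phi,\beta)$ is the proportion of $\pi$ for which $\phi$ has power at least $\beta$ at both $q(x_\pi)$ and $q(-x_\pi)$. A sequence of tests has asymptotic level $\alpha$ if $\limsup\E_p\phi_n\le\alpha$.

\begin{theorem}\label{complete}
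Assume \eqref{counts} and \eqref{weights}, and let $\phi_n$ be any tests of asymptotic level $\alpha$. There are a subsequence and a convex set $K$ such that $\phi_n^K$ has asymptotic level $\alpha$ and, along this subsequence,
\[
\liminf\rho^2\log V_n(\phi_n^K,\beta')\ \ge\ s_G^2\,\limsup\rho^2\log V_n(\phi_n,\beta)
\]
for all $\alpha<\beta'<\beta<1$ and all $(\rho,x)$ satisfying \eqref{shape} and \eqref{size} with $\lambda=\infty$. The same holds for $V_n^\pm$, with a possibly different $K$.
\end{theorem}

Thus, on strictly sub-Gaussian shapes, every test is matched by one that uses only $S_{n1}$ and a linear statistic fixed in advance.

Now let $c>0$, and define $\psi_\alpha(c)$ by $P(Z_1+c|Z_2|>\psi_\alpha(c))=\alpha$. Let $\phi_n^c$ reject when $Z_{n1}+c|Z_{n2}|>\psi_\alpha(c)$. For equiprobable cells, take $w$ to be the centered and normalized indicator of a block containing a fixed fraction of the cells. Then $\phi_n^c$ is exactly the weighted test of \cite{CLQ}, with their constant equal to $c\,\sigma_{n1}/\mathrm{sd}(\overline S_{n2})$. Put
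\[
\Pi_c(\tau,u)=P\big(Z_1+\tau+c|Z_2+u|>\psi_\alpha(c)\big),\qquad
u_c(\tau,\beta)=\min\{u\ge0:\Pi_c(\tau,u)\ge\beta\}.
\]

\begin{theorem}\label{admissible}
Assume \eqref{counts} and \eqref{weights}, and let $c>0$. For all $\beta\in(\alpha,1)$ and all $(\rho,x)$ satisfying \eqref{shape} and \eqref{size} with $\lambda=\infty$,
\begin{equation}\label{clq}
\rho^2\log V_n^\pm(\phi_n^c,\beta)\to-\tfrac12u_c(\tau,\beta)^2 .
\end{equation}
Suppose that tests $\phi_n$ of asymptotic level $\alpha$ satisfy
\[
\liminf\rho^2\log V_n^\pm(\phi_n,\beta)\ge-\tfrac12u_c(\tau,\beta)^2
\]
for all such $\beta$ and $(\rho,x)$ with $s_G=1$. Then \eqref{clq} holds with $\phi_n$ in place of $\phi_n^c$ in all these cases.
\end{theorem}

This gives a precise form to the observation in \cite{CLQ} that no $c$ is best. In the sense of the theorem, $\phi_n^c$ cannot be improved uniformly, either by changing $c$ or by using any other test.

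\section{Some examples}

In this section the cells are equiprobable.

Suppose first that half of the cells have probability $r/k$ and half have probability $(2-r)/k$, as in the first family simulated in \cite{CLQ}, and that $r\to1$. Then $\lambda_n=n(1-r)^2$, the law $G$ is uniform on $\{-1,1\}$, and $s_G=1$. Here $I(\xi;U)=\E I_G(\E(\xi|U))$ for every $U$, and
\[
I_G(m)=\tfrac{1+m}2\log(1+m)+\tfrac{1-m}2\log(1-m)
\]
is increasing and convex in $m^2$. Hence $R_G(1-m^2)=I_G(m)$. If $\lambda_n\to\lambda\in(d^2,\infty)$, the best test detects a proportion $\exp\{-kI_G(d/\sqrt\lambda)+o(k)\}$ of the relabellings.

Suppose next that a fraction $h<1/2$ of the cells is raised and the others are lowered. For this two-point law, the Kearns--Saul constant \cite{KS} gives
\[
s_G^2=\frac{1-2h}{2h(1-h)\log\{(1-h)/h\}} .
\]
The third family in \cite{CLQ} has $h=0.05$, for which $s_G^2\approx3.2$. The exponent in \eqref{clq} does not depend on $G$, while that in Theorem \ref{local}(i) is divided by $s_G^2$. For skewed local alternatives it therefore pays to put the weights on a small block.

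Finally, the exponents measure how much must be known about the alternative in advance. Let $N_n$ be the smallest number of level $\alpha$ tests such that each relabelling is detected with power $\beta$ by one of them. Then
\[
1/V_n^*(\beta)\le N_n\le1+\log(k!)/V_n^*(\beta).
\]
The upper bound follows by taking independent random relabellings of an optimal test and using a union bound. Under (L), Pearson's test reaches power $\beta$ at $\tau=d$. To reach the same power with a fraction $t<1$ of its sample size, the information needed to select the test is, by Theorem \ref{local}(i),
\[
\log N_n\sim\frac{d\,(1-t^2)}{2\sqrt2\,t\,s_G^2}\,\sqrt k .
\]

\section{Concluding remarks}

For the alternatives considered here, adding one linear term to the quadratic part of Pearson's statistic detects as many rearrangements as any test can, to exponential order. Our results do not determine the factors of smaller order, which may matter for moderate $k$. They do not cover unbounded shapes, such as a large deviation in a single cell, or fixed alternatives to an unequal null hypothesis. For $s_G>1$, Theorem \ref{complete} gives simultaneous domination only up to the factor $s_G^2$, although Theorems \ref{local} and \ref{fixed} are exact for every $G$ allowed by \eqref{shape}.

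\appendix
\section{Appendix: Proofs of the main results}

We write $D(\cdot\|\cdot)$ for relative entropy, $\TV$ for total variation distance and $\law$ for the law of a random element. For a Markov kernel $W$, $\nu W$ is the output law when the input has law $\nu$. Standard facts on entropy, types and $R_G$ can be found in \cite{CT}. Constants $C$ do not depend on $n$. Note that $\rho^2=O(k^{-1/2})$ by \eqref{size}. All asymptotic lemmas also hold along subsequences.

\begin{lemma}\label{pin}
Let $G_0$ be a law with finite support $\mathcal X$, and let $W_1,\dots,W_k$ be Markov kernels from $\mathcal X$ to a countable set. Suppose that $0<\gamma\le1/16$, $\eta>0$, and that for all $i$ and all laws $\nu,\nu'$ on $\mathcal X$,
\begin{equation}\label{channel}
\sum_z\min_yW_i(z|y)\ge1-\gamma,\qquad D(\nu W_i\|\nu'W_i)\le\eta D(\nu\|\nu').
\end{equation}
Let $\mathcal B\subset\mathcal X^k$ be a nonempty set of vectors with empirical distribution $G_0$, and put $L=-\log G_0^k(\mathcal B)$. Let $0\le f\le1$ satisfy $\int f\,d\bigotimes_iW_i(\cdot|y_i)\ge\beta$ for all $y\in\mathcal B$. Then there are laws $\nu_1,\dots,\nu_k$ on $\mathcal X$ such that
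\[
\sum_iD(\nu_i\|G_0)\le L+\log\frac1\gamma,\qquad \TV\Big(\frac1k\sum_i\nu_i,G_0\Big)\le\gamma^{1/4},
\]
\[
\int f\,d\bigotimes_i\nu_iW_i\ge\beta-2\gamma^{1/4}\big(1+\sqrt{\eta L}\big).
\]
\end{lemma}

\begin{proof}
Let $\xi$ have law $G_0^k(\cdot|\mathcal B)$. Given $\xi$, let the $Y_i$ be independent with laws $W_i(\cdot|\xi_i)$. Then $\E f(Y)\ge\beta$. For $A\subset\{1,\dots,k\}$ put
\[
D_i(A)=\E D\big(\law(\xi_i|\xi_{A\setminus\{i\}})\,\|\,G_0\big).
\]
If $A\subset A'$, then $D_i(A')-D_i(A)=I(\xi_i;\xi_{A'\setminus\{i\}}|\xi_{A\setminus\{i\}})\ge0$.

Let $U_1,\dots,U_k$ be independent uniform variables on $[0,1]$, independent of everything else. Put $S_t=\{j:U_j\le t\}$ and $h(t)=\sum_i\E D_i(S_t)$. The chain rule, applied in the order of the $U_j$, gives
\[
\int_0^1h(t)\,dt=D(\law(\xi)\|G_0^k)=L.
\]
Since $h$ is nonnegative and nondecreasing, $h(1/2)\le2L$. The first $\lceil\gamma^{-1/2}\rceil$ consecutive intervals of length $\gamma$ lie in $[0,1/2]$. Hence there is $t\le\sqrt\gamma$ with $h(t+\gamma)-h(t)\le2L\sqrt\gamma$. Put $S=S_t$ and define the random laws
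\[
\nu_i=\law(\xi_i|\xi_S)\quad(i\notin S),\qquad \nu_i=G_0\quad(i\in S).
\]

By \eqref{channel} we can write $W_j(\cdot|y)=(1-\gamma)W_j^0+\gamma W_j^1(\cdot|y)$, where $W_j^0$ does not depend on $y$. So $Y$ can be generated from $(T,\xi_T)$, where $T$ is an independent random set containing each index with probability $\gamma$. Write $Y_{-i}=(Y_j)_{j\ne i}$. For fixed $S$, data processing gives
\begin{equation}\label{erase}
\begin{gathered}
I(\xi_i;Y_{-i}|\xi_S)\le\E_TD_i(S\cup T)-D_i(S)\quad(i\notin S),\\
\E D\big(\law(\xi_i|Y_{-i})\|G_0\big)\le\E_TD_i(T)\quad(\text{all }i).
\end{gathered}
\end{equation}

The conditional law of $Y_i$, given any other coordinates of $\xi$ and $Y$, is the corresponding conditional law of $\xi_i$ followed by $W_i$. The chain rule, \eqref{channel} and \eqref{erase} therefore yield
\begin{align*}
\E D\Big(\law(Y_{S^c}|\xi_S)\,\Big\|\bigotimes_{i\notin S}\nu_iW_i\Big)
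&\le\eta\,\E_S\sum_{i\notin S}I(\xi_i;Y_{-i}|\xi_S)\\
&\le\eta\{h(t+\gamma)-h(t)\}\le2\eta L\sqrt\gamma ,
\end{align*}
because $S\cup T$ contains each index independently with probability at most $t+\gamma$. In the same way,
\[
\E_SD\Big(\law(Y)\,\Big\|\,\law(Y_{S^c})\otimes\bigotimes_{i\in S}G_0W_i\Big)
\le\eta\,\E\sum_{i\in S}D_i(T)=\eta\,t\,h(\gamma)\le2\eta L\sqrt\gamma .
\]
Applying the Pinsker and Jensen inequalities to both bounds, we obtain
\begin{equation}\label{mean}
\E\int f\,d\bigotimes_i\nu_iW_i\ge\beta-2\gamma^{1/4}\sqrt{\eta L}.
\end{equation}

Let $\mu_S$ be the law of $\xi_S$ for fixed $S$. The density of $\law(\xi_{S^c}|\xi_S)$ with respect to $G_0^{S^c}$ is at most $\exp(L)\,G_0^S(\xi_S)/\mu_S(\xi_S)$. By Markov's inequality this is at most $\exp(L)/\gamma$, except with probability $\gamma$. In that case, by superadditivity of relative entropy with respect to a product law,
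\[
\sum_iD(\nu_i\|G_0)\le D\big(\law(\xi_{S^c}|\xi_S)\|G_0^{S^c}\big)\le L+\log(1/\gamma).
\]
Every vector in $\mathcal B$ has empirical distribution $G_0$, so $\sum_{i\notin S}\nu_i+\sum_{i\in S}\delta_{\xi_i}=kG_0$. Hence $\TV(k^{-1}\sum_i\nu_i,G_0)\le|S|/k$, which is at most $\gamma^{1/4}$ except with probability $\gamma^{1/4}$. The two exceptional events have total probability less than $2\gamma^{1/4}\le1$. By \eqref{mean}, some outcome outside them has all the required properties.
\end{proof}

We next pass to independent counts. Under (F) let $\delta_n=n^{-1/3}$. Under (L) let $\delta_n\to0$ be such that $\delta_n/(\varepsilon_n+n^{-1/2})\to\infty$. Put
\[
\bar e_i=(1+\delta_n)e_i,\qquad\bar\rho=\rho\sqrt{1+\delta_n},\qquad
W_i(\cdot|y)=\mathrm{Poi}\big(\bar e_i+\bar\rho\sqrt{\bar e_i}\,y\big),
\]
and $P_n=\bigotimes_iW_i(\cdot|0)$, $Q_\nu=\bigotimes_i\nu_iW_i$. Write $Q_{-\nu}$ when each $\nu_i$ is reflected about zero.

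Given a test $\phi_n$ and Poisson counts $Y$, let $f_n(Y)$ be the average of $\phi_n$ over all subsamples of $n$ of the $\sum_iY_i$ observations. Put $f_n(Y)=0$ if there are fewer than $n$ observations. By the choice of $\delta_n$ and Chebyshev's inequality, this has probability $o(1)$. Therefore
\begin{equation}\label{poissonize}
\int f_n\,d\bigotimes_iW_i(\cdot|y_i)=\E_{q(y)}\phi_n+o(1)
\end{equation}
uniformly over $y=0$ and $y=x_\pi$, and under (L) also over $y=-x_\pi$.

Divide $[-M,M]$ into $O(k^{1/3})$ intervals of length at most $k^{-1/3}$. Let $\tilde x_i$ be the average of the $x_j$ lying in the same interval as $x_i$, and let $G_n$ be the empirical distribution of $\tilde x$. Then $G_n$ has mean zero and $G_n\Rightarrow G$.

\begin{lemma}\label{reduce}
Assume {\rm(L)} or {\rm(F)}, and suppose that $\rho^2\log V_n(\phi_n,\beta)\to-\ell>-\infty$. Then there are laws $\nu_i$ on the support of $G_n$ with
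\begin{equation}\label{prior}
\rho^2\sum_iD(\nu_i\|G_n)\le\ell+o(1),\qquad\frac1k\sum_i\nu_i\Rightarrow G,\qquad\int f_n\,dQ_\nu\ge\beta-o(1).
\end{equation}
Under {\rm(L)} the same holds for $V_n^\pm$, with $(Q_\nu+Q_{-\nu})/2$ in place of $Q_\nu$.
\end{lemma}

\begin{proof}
For $y$ between $\min_jx_j$ and $\max_jx_j$, the mean of $W_i(\cdot|y)$ is at least $\bar e_i/C$. On this interval the Fisher information for $y$ is therefore at most $C\rho^2$. So is the $\chi^2$ divergence between any two of the $W_i(\cdot|y)$, because $\chi^2(\mathrm{Poi}(a')\|\mathrm{Poi}(a))=\exp\{(a'-a)^2/a\}-1$. By the Cauchy--Schwarz inequality,
\[
1-\sum_z\min_yW_i(z|y)\le\int\sum_z|\partial_yW_i(z|y)|\,dy\le C\rho .
\]
Write $\nu-\nu'$ as $\TV(\nu,\nu')$ times a difference of two probability laws. Convexity, the triangle inequality and Pinsker's inequality give
\[
D(\nu W_i\|\nu'W_i)\le\max_y\sum_z\frac{\{\nu W_i(z)-\nu'W_i(z)\}^2}{W_i(z|y)}\le C\rho^2\,\TV(\nu,\nu')^2\le C\rho^2D(\nu\|\nu').
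\]
Thus \eqref{channel} holds with $\gamma=C\rho$ and $\eta=C\rho^2$.

Let $\mathcal B$ consist of the vectors $\tilde x_\pi$ with $\E_{q(x_\pi)}\phi_n\ge\beta$. The squared Hellinger distance between the Poisson laws at $x_\pi$ and at $\tilde x_\pi$ is at most $Ck\rho^2k^{-2/3}\to0$. By \eqref{poissonize}, $f_n$ has expectation at least $\beta-o(1)$ throughout $\mathcal B$.

The law $G_n$ has $r=O(k^{1/3})$ atoms. Its type class has $G_n^k$-probability at least $(k+1)^{-r}$, and $G_n^k$ is constant on this class. Hence $G_n^k(\mathcal B)\ge V_n(\phi_n,\beta)(k+1)^{-r}$, and $\rho^2L\le\ell+o(1)$. Since $\eta L$ is bounded, $\gamma\to0$ and $\rho^2\log(1/\gamma)\to0$, Lemma \ref{pin} gives \eqref{prior}.

For $V_n^\pm$, use the kernels $W_i(\cdot|y)\otimes W_i(\cdot|-y)$ and the function $\{f_n(Y)+f_n(Y')\}/2$. The bounds on Fisher information and $\chi^2$ divergence hold with a larger $C$, and the rest of the proof is the same.
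\end{proof}

For laws as in \eqref{prior}, let $m_i$ and $v_i$ be the first and second moments of $\nu_i$. The variational formula for relative entropy gives
\begin{equation}\label{means}
D(\nu_i\|G_n)\ge I_{G_n}(m_i)\ge m_i^2/(2s_{G_n}^2).
\end{equation}
Moreover $s_{G_n}\to s_G$. Indeed, $2\kappa_{G_n}(t)/t^2$, extended continuously to zero, converges uniformly on compact sets and is at most $2M/|t|$. After passing to a subsequence we may therefore assume that
\begin{equation}\label{u}
\rho^2\sum_im_i^2\to u^2\le2s_G^2\ell,\qquad u\ge0 .
\end{equation}
Also, Pinsker's inequality and $G_n\Rightarrow G$ give
\begin{equation}\label{second}
\sum_i(v_i-1)^2=O(\rho^{-2})+o(k).
\end{equation}
Define
\[
A_i=\frac{Y_i-\bar e_i}{\sqrt{\bar e_i}},\qquad B_i=\frac{(Y_i-\bar e_i)^2-Y_i}{\sqrt2\,\bar e_i},\qquad
H_n=\frac1{\sqrt k}\sum_iB_i,\qquad T_n=\bar\rho\sum_im_iA_i .
\]

\begin{lemma}\label{lan}
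Assume {\rm(L)}, \eqref{u} and \eqref{second}. Under $P_n$,
\[
\log\frac{dQ_{\pm\nu}}{dP_n}=\tau H_n\pm T_n-\frac{\tau^2+u^2}2+o_P(1),\qquad\tau H_n\pm T_n\td N(0,\tau^2+u^2).
\]
If \eqref{counts} holds, then also $(H_n,T_n)\td(Z_1,uZ_2)$.
\end{lemma}

\begin{proof}
The variables $A_i$ and $B_i$ are the orthonormal Charlier polynomials of degrees one and two. Their generating function is
\[
\frac{W_i(Y_i|y)}{W_i(Y_i|0)}=\exp(-\bar\rho y\sqrt{\bar e_i})\Big(1+\frac{\bar\rho y}{\sqrt{\bar e_i}}\Big)^{Y_i}
=1+\bar\rho yA_i+\frac{\bar\rho^2y^2}{\sqrt2}B_i+\cdots,
\]
where the remainder has mean zero and variance $\sum_{j\ge3}(\bar\rho y)^{2j}/j!=O(\rho^6)$. Integrate with respect to $\nu_i$. The likelihood ratio of cell $i$ becomes $1+\zeta_i+r_i$, where $\zeta_i=\bar\rho m_iA_i+\bar\rho^2B_i/\sqrt2$, $\E r_i=0$ and
\[
\sum_i\E r_i^2\le C\rho^4\sum_i(v_i-1)^2+Ck\rho^6\to0.
\]
We have $\sum_i\E\zeta_i^2\to u^2+\tau^2$. The Poisson moments give $\E A_i^4=3+1/\bar e_i$ and $\E B_i^4\le C(1+\bar e_i^{\,-2})$. Hence
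\[
\sum_i\E\zeta_i^4\le C(\rho^2+\varepsilon_n^2)\,\rho^2\sum_im_i^2+Ck\rho^4(\rho^4+\varepsilon_n^4)\to0 .
\]
It follows that, in probability, $\sum_ir_i\to0$, $\max_i|\zeta_i+r_i|\to0$ and $\sum_i(\zeta_i+r_i)^2\to u^2+\tau^2$. Taylor's formula for the logarithm and Lyapunov's theorem prove the first assertion. Reflection changes only the signs of the $m_i$. Under \eqref{counts} we have $k^{-2}\sum_i\E B_i^4\to0$, and the last assertion follows because $\E A_iB_i=0$.
\end{proof}

\begin{lemma}\label{hell}
Assume {\rm(F)}, \eqref{u} and \eqref{second}. Write $\bar e$ for the common value of the $\bar e_i$, and put $h_s(r)=r^s-1-s(r-1)$. For $0<s<1$,
\[
\log\int\Big(\frac{dQ_\nu}{dP_n}\Big)^sdP_n=\theta h_s(1+\varepsilon^2)+\bar e\sum_ih_s(1+\varepsilon_nm_i)+o(1).
\]
\end{lemma}

\begin{proof}
Let $r=1+\varepsilon_ny$, which is bounded away from zero and infinity. Let $r_{i1},r_{i2}$ be its first two moments under $\nu_i$. The contribution of cell $i$ is
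\[
\log\sum_{z\ge0}\frac{\bar e^{\,z}\exp(-\bar e)}{z!}\Big(\int r^z\exp\{-\bar e(r-1)\}\,d\nu_i\Big)^s
=\bar e\,h_s(r_{i1})+\bar e^{\,2}F_s(r_{i1},r_{i2})+O(\bar e^{\,3}).
\]
This follows by expanding the terms $z=0,1,2$, since the others sum to $O(\bar e^{\,3})$. The function $F_s$ is smooth, and
\[
F_s(1,b)=\tfrac s2(b-1)-s(b-1)+\tfrac12(b^s-1)=\tfrac12h_s(b).
\]
Here $\rho^{-2}=o(k)$. So by \eqref{u} and \eqref{second}, the average distance from $(r_{i1},r_{i2})$ to $(1,1+\varepsilon^2)$ tends to zero. Since $k\bar e^{\,2}\to2\theta$ and $k\bar e^{\,3}\to0$, summing over $i$ proves the lemma.
\end{proof}

For the lower bounds we use the following result of Chang, Li and Qi \cite[Theorem 2.1 and Lemma A.1]{CLQ}. If $X_j$ is the cell of the $j$th observation, then
\begin{equation}\label{ustat}
S_{n1}-(k-1)=\frac1n\sum_i\frac1{p_i}\sum_{j\ne l}(\mathbf 1\{X_j=i\}-p_i)(\mathbf 1\{X_l=i\}-p_i),
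\end{equation}
and $Z_{n1}\td N(0,1)$ under $p$ whenever $(nk)^{-2}\sum_ip_i^{-2}\to0$.

\begin{lemma}\label{clt}
Assume {\rm(L)}. Define $Z_{n2}$ by \eqref{Z} for unit vectors $w$ with $\max_i|w_i|=o(\sqrt{e_*})$ and $\ip w{\sqrt p}=O(k^{-1/2})$. Let $y$ be rearrangements of $x$ or $-x$ with $\rho\ip wy\to u\in\mathbb R$. Then $Z_{n2}\td Z_2+u$ under $q(y)$. If also \eqref{counts} holds and $\ip{\sqrt p}y=o(\sqrt k)$, then
\[
(Z_{n1},Z_{n2})\td(Z_1+\tau,Z_2+u).
\]
The corresponding limits under $p$ hold with both shifts equal to zero.
\end{lemma}

\begin{proof}
Write $q=q(y)$ and $\chi^2(q)=\sum_i(q_i-p_i)^2/p_i$. We have $\max_i|q_i/p_i-1|\to0$ and
\[
\frac{\sqrt n\,(q_i-p_i)}{\sqrt{p_i}}=\frac\rho\omega\big(y_i-\ip{\sqrt p}y\sqrt{p_i}\big),\qquad
\omega=1+\frac{\rho\ip{\sqrt p}y}{\sqrt n}=1+O(\varepsilon_n).
\]
Hence $\E_qZ_{n2}\to u$, and $n\chi^2(q)/\sqrt{2k}\to\tau$ if $\ip{\sqrt p}y=o(\sqrt k)$. Up to a constant, $Z_{n2}=\sum_jg(X_j)$, where $g(i)=w_i/\sqrt{e_i}$ tends to zero uniformly. Its variance is $\sum_iw_i^2q_i/p_i-(\sum_iw_iq_i/\sqrt{p_i})^2\to1$. Therefore
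\begin{equation}\label{mgf}
\E_q\exp(tZ_{n2})\to\exp(tu+t^2/2),\qquad t\in\mathbb R,
\end{equation}
which proves the first assertion.

Assume \eqref{counts}. We claim that $Z_{n1}\td Z_1+\tau$ under \emph{any} $q$ with $\max_i|q_i/p_i-1|\to0$ and $n\chi^2(q)/\sqrt{2k}\to\tau$. Put $\delta_{ij}=\mathbf 1\{X_j=i\}-q_i$ and $U(b)=n^{-1}\sum_ib_i\sum_{j\ne l}\delta_{ij}\delta_{il}$. By \eqref{ustat},
\[
S_{n1}-(k-1)=U(1/q)+U(1/p-1/q)+\frac{2(n-1)}n\sum_{i,j}\frac{q_i-p_i}{p_i}\delta_{ij}+(n-1)\chi^2(q).
\]
The result of \cite{CLQ}, applied with $q$ as the null hypothesis, gives $U(1/q)/\sigma_{n1}\td N(0,1)$. The covariance matrix of $(\delta_{i1}/\sqrt{q_i})_i$ is a projection, so $\mathrm{Var}\,U(b)\le2\sum_ib_i^2q_i^2$. Thus the second term has variance $o(k)$. The third has variance $O(n\chi^2(q))=O(\sqrt k)$. Both have mean zero, and the claim follows.

Now let $q^t_i$ be the probabilities proportional to $q_i\exp\{tg(i)\}$. Then $q_i^t/q_i\to1$ uniformly and $n\sum_i(q_i^t-q_i)^2/q_i=O(1)$. So the claim applies to $q^t$ with the same $\tau$. For bounded continuous $F$,
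\[
\E_q\{F(Z_{n1})\exp(tZ_{n2})\}=\E_q\exp(tZ_{n2})\;\E_{q^t}F(Z_{n1})\to\exp(tu+t^2/2)\,\E F(Z_1+\tau).
\]
With the uniform integrability supplied by \eqref{mgf}, this identifies the joint limit. Under $p$ the same proof applies with $y=0$.
\end{proof}

If $w$ is a unit vector with sum zero, the mean of $\ip w{\sqrt p}^2$ over all rearrangements of $w$ is at most $1/(k-1)$. So $w$ can always be rearranged to satisfy
\begin{equation}\label{place}
|\ip w{\sqrt p}|\le(k-1)^{-1/2}.
\end{equation}
This does not change the law of $\ip w{x_\pi}$ for a uniformly random $\pi$.

\begin{lemma}\label{count}
Let $\pi$ be a uniformly random permutation, and let $\delta>0$.

{\rm(a)} Take finitely many disjoint blocks of cells, of sizes asymptotic to $a_jb_n$, where $a_j>0$, $b_n\to\infty$ and $b_n=o(k)$. Let $m_j\in J_G$. The probability that, for every $j$, the average of $x_\pi$ over block $j$ is within $\delta$ of $m_j$ is at least $\exp\{-b_n(\sum_ja_jI_G(m_j)+o(1))\}$.

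{\rm(b)} Let $\lambda=\infty$, and call $\pi$ regular if $|\ip{\sqrt p}{x_\pi}|\le\sqrt k\,\lambda_n^{-1/4}$. Then
\[
\rho^2\log P(\pi\text{ is not regular})\to-\infty.
\]

{\rm(c)} If $\lambda=\infty$ and \eqref{weights} holds, then $\rho\ip w{x_\pi}$ satisfies the large deviation principle with speed $\rho^{-2}$ and rate function $u^2/2$.
\end{lemma}

\begin{proof}
(a) Reveal the values in the blocks one at a time. Each conditional law is within $O(b_n/k)$ in total variation of the empirical distribution of $x$. So the joint cumulant generating function of the block sums, divided by $b_n$, converges to $\sum_ja_j\kappa_G(t_j)$. The G\"artner--Ellis theorem \cite[Theorem 2.3.6]{DZ} gives the bound.

(b) Let $v$ be a unit vector, and let $\mathcal F_i$ be generated by $\pi(1),\dots,\pi(i)$. The Doob martingale decomposition is $\ip v{x_\pi}=\sum_{i<k}b_i\Delta_i$, where
\[
\Delta_i=x_{\pi(i)}-\E(x_{\pi(i)}|\mathcal F_{i-1}),\qquad b_i=v_i-\frac1{k-i}\sum_{j>i}v_j .
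\]
Helmert's identity states that $\sum_{i<k}b_i^2(k-i)/(k-i+1)=\sum_i(v_i-\bar v)^2$, so $\sum_ib_i^2\le2$. By Hoeffding's lemma,
\begin{equation}\label{subg}
\E\exp(t\ip v{x_\pi})\le\exp(M^2t^2).
\end{equation}
With $v=\sqrt p$, the probability in (b) is at most $2\exp\{-\rho^{-2}\lambda_n^{1/2}/(4M^2)\}$.

(c) Take $v=w$. Then $\max_i|b_i|=O(k^{-1/2})=o(\rho)$, and $\sum_ib_i^2\to1$ by Helmert's identity. For fixed $t$, uniformly in $\pi$,
\[
0\le\Xi:=\sum_{i<k}\log\E\{\exp(tb_i\Delta_i/\rho)|\mathcal F_{i-1}\}=\frac{t^2}{2\rho^2}\Big(\sum_{i<k}b_i^2\sigma_i^2+o(1)\Big),
\]
where $\sigma_i^2\le M^2$ is the variance of the values not yet revealed at step $i$.

For a small $\delta'>0$, the last $\delta'k$ indices contribute $O(\delta')$ to the sum. For the other indices, apply Hoeffding's inequality for sampling without replacement \cite{Hoeffding} to the mean and the mean square of the unrevealed values. It follows that, for every $\delta>0$, the event $|\rho^2\Xi-t^2/2|>\delta$ has probability at most $\exp(-c_\delta k)$ for large $n$, with $c_\delta>0$. By \eqref{subg}, the Cauchy--Schwarz inequality and $\rho^{-2}=o(k)$, this event contributes $o(1)$ to $\E\exp(t\ip w{x_\pi}/\rho)$, and hence also to $\E\exp(t\ip w{x_\pi}/\rho-\Xi)=1$. Therefore
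\[
\rho^2\log\E\exp(t\ip w{x_\pi}/\rho)\to t^2/2,
\]
and the G\"artner--Ellis theorem applies.
\end{proof}

\begin{proof}[Proof of Theorem \ref{local}]
\emph{Upper bounds.} Let $\phi_n$ attain $V_n^*(\beta)$. It suffices to consider a subsequence on which $\rho^2\log V_n^*(\beta)\to-\ell>-\infty$. Take $\nu_i$ from Lemma \ref{reduce} and $u$ from \eqref{u}. The size of $f_n$ is at most $\alpha+o(1)$. So Lemma \ref{lan} and the Neyman--Pearson lemma give $\beta\le\Phi(\sqrt{\tau^2+u^2}-z_\alpha)$, that is,
\begin{equation}\label{np}
d^2\le\tau^2+u^2.
\end{equation}
With \eqref{u} this gives $\ell\ge(d^2-\tau^2)_+/(2s_G^2)$, the upper bound in (i).

In (ii) we have $\tau=0$. Choose $i$ uniformly, put $U_n=m_i$, and draw $\xi_n$ from $\nu_i$. By \eqref{prior} and \eqref{np}, $\law(\xi_n)\Rightarrow G$ and
\[
I(\xi_n;U_n)\le\frac1k\sum_iD(\nu_i\|G_n)\le\frac\ell\lambda+o(1),\qquad
\E(\xi_n-U_n)^2\to1-\frac{u^2}\lambda\le1-\frac{d^2}\lambda .
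\]
Pass to a weak limit of $(\xi_n,U_n)$. Lower semicontinuity of mutual information gives $\ell/\lambda\ge R_G(1-d^2/\lambda)$, as required.

\emph{Lower bound in} (i). Fix $u>0$ with $\tau^2+u^2>d^2$, and fix $m\in J_G\setminus\{0\}$. Take a block of $k_0\sim u^2/(\rho m)^2=o(k)$ cells. Let $w$ be its centered and normalized indicator, multiplied by the sign of $m$, and place the block so that \eqref{place} holds. Then $\max_i|w_i|=O(\rho)=o(\sqrt{e_*})$. Choose $\alpha'<\alpha$ with $\Phi(\sqrt{\tau^2+u^2}-z_{\alpha'})>\beta$, and reject when
\[
\tau Z_{n1}+uZ_{n2}>z_{\alpha'}\sqrt{\tau^2+u^2}.
\]
This test is quadratic-linear. If $\tau>0$, then (L) implies \eqref{counts}. If $\tau=0$, only $Z_{n2}$ is used. In both cases Lemma \ref{clt} applies, and the size is less than $\alpha$ for large $n$.

If the block average of $x_\pi$ is within $\delta$ of $m$, then $\rho\ip w{x_\pi}=u+O(\delta)+o(1)$. Lemma \ref{clt} holds for arbitrary sequences of rearrangements. So, for small $\delta$ and large $n$, the power exceeds $\beta$ at every such $\pi$ that is regular. By Lemma \ref{count}(a) and (b), these permutations form a proportion at least
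\[
\exp\big\{-\rho^{-2}\big(u^2I_G(m)/m^2+o(1)\big)\big\}.
\]
By convex duality, the infimum of $I_G(m)/m^2$ over $m\in J_G\setminus\{0\}$ is $1/(2s_G^2)$. Optimize over $m$ and let $u^2\downarrow(d^2-\tau^2)_+$.

\emph{Lower bound in} (ii). The function $R_G$ is finite and convex on $(0,\infty)$, hence continuous there. Let $R>R_G(1-d^2/\lambda)$. Take a nearly optimal variable for a slightly smaller distortion and quantize it. This gives a finitely-valued $U$ such that, with $m_b=\E(\xi|U=b)$,
\[
I(\xi;U)<R,\qquad\sigma^2:=\E m_U^2>d^2/\lambda.
\]
Choose $\delta>0$ with $\sqrt\lambda(\sigma-\delta)>d$. Cover $[-M,M]$ by finitely many disjoint intervals of length at most $\delta$ whose endpoints have $G$-measure zero. Let $\hat\xi$ be the index of the interval containing $\xi$. Choose nonnegative integers $k_{ab}$ such that $k_{ab}/k\to P(\hat\xi=a,U=b)$ and $k_{a\cdot}=\sum_bk_{ab}$ is the number of $x_i$ in interval $a$.

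Split the cells into blocks of sizes $k_{\cdot b}=\sum_ak_{ab}$. The proportion of permutations that put exactly $k_{ab}$ values from interval $a$ into block $b$, for all $a$ and $b$, is
\[
\frac{\prod_ak_{a\cdot}!\,\prod_bk_{\cdot b}!}{k!\,\prod_{a,b}k_{ab}!}=\exp\{-kI(\hat\xi;U)+o(k)\}\ge\exp\{-kR+o(k)\}.
\]
Let $w$ be the centered and normalized version of the vector equal to $m_b$ on block $b$, with the blocks placed so that \eqref{place} holds. Then $\max_i|w_i|=O(k^{-1/2})=O(\rho)$. For the permutations just counted, the average of $x_\pi$ over block $b$ is within $\delta+o(1)$ of $m_b$. Hence
\[
\sqrt\lambda(\sigma-\delta)-o(1)\le\rho\ip w{x_\pi}\le\sqrt{\lambda_n}.
\]
Take $\alpha'<\alpha$ close to $\alpha$. By Lemma \ref{clt}, the test $Z_{n2}>z_{\alpha'}$ eventually has size less than $\alpha$ and power greater than $\beta$ at all these permutations. Let $R\downarrow R_G(1-d^2/\lambda)$.
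\end{proof}

\begin{proof}[Proof of Theorem \ref{fixed}]
\emph{Upper bound.} Let $J$ be a compact interval on which $1+\varepsilon m$ is positive and which contains all the $x_i$ for large $n$. For a finite measure $\Gamma$ on $J$, put
\[
\mathcal H_\Gamma(s)=\theta h_s(1+\varepsilon^2)+\int\frac{h_s(1+\varepsilon m)}{m^2}\,\Gamma(dm),
\]
with the integrand extended continuously to $m=0$. If $\Gamma=\sum_ja_jm_j^2\delta_{m_j}$, then $\exp\mathcal H_\Gamma(s)$ is the null expectation of the $s$th power of the likelihood ratio in \eqref{poisson}.

Suppose that likelihood ratios $\mathcal R_n$ satisfy $\E\mathcal R_n^s\to\exp\mathcal H_\Gamma(s)$ under the null for $0<s<1$. By tightness and uniqueness of Mellin transforms, $\mathcal R_n$ converges in law to a variable $\mathcal R$ with $\E\mathcal R^s=\exp\mathcal H_\Gamma(s)$. Since $\mathcal H_\Gamma(0+)=\mathcal H_\Gamma(1-)=0$, we have $\mathcal R>0$ almost surely and $\E\mathcal R=1$. The largest power at level $\alpha+o(1)$ then converges to
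\[
\beta(\Gamma)=\min_{0\le t\le1/\alpha}\{t\alpha+1-\E\min(\mathcal R,t)\}.
\]
Approximation by finitely supported measures shows that $\beta(\Gamma)$ is defined for every $\Gamma$. The same argument shows that it is weakly continuous in $\Gamma$.

Suppose that $(n/k)\log V_n^*(\beta)\to-\ell_0>-\infty$ along a subsequence. Apply Lemma \ref{reduce}, noting that $\rho^2=\varepsilon_n^2n/k$. The measures $\Gamma_n=\bar e\sum_im_i^2\delta_{m_i}$ have bounded mass by \eqref{u}, so we may assume that $\Gamma_n\Rightarrow\Gamma$. Lemma \ref{hell} and \eqref{prior} give $\beta(\Gamma)\ge\beta$.

Put $g(m)=I_G(m)/m^2$ and $g_n(m)=I_{G_n}(m)/m^2$, with $g(0)=g_n(0)=1/2$. If $b_n\to m$, then $\liminf g_n(b_n)\ge g(m)$. This follows from $I_{G_n}(b_n)\ge tb_n-\kappa_{G_n}(t)$, with $t$ fixed if $m\ne0$ and $t=b_n$ if $m=0$. By Skorokhod's representation, Fatou's lemma and \eqref{means},
\[
\int g\,d\Gamma\le\liminf\bar e\sum_iI_{G_n}(m_i)\le\ell_0 .
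\]

Add to $\Gamma$ a small atom at a positive point of $J_G$. This multiplies $\mathcal R$ by an independent unbounded likelihood ratio $\mathcal R'$, and it increases the optimal power strictly. Otherwise the old optimal test would have to reject on $\{\mathcal R\mathcal R'>t\}$ for some finite $t$. By independence and $\mathcal R>0$ it would then always reject, which contradicts $\alpha<1$.

The function $g$ is infinite outside $\overline{J_G}$, and it is continuous on $\overline{J_G}$ with values in $[0,\infty]$. Divide $\overline{J_G}$ into short intervals. Move the mass of each to a nonzero point of $J_G$ in that interval at which $g$ is close to its infimum over the interval. For any $\delta>0$ we obtain in this way a measure $\sum_ja_jm_j^2\delta_{m_j}$ with power greater than $\beta$ and $\sum_ja_jI_G(m_j)\le\ell_0+\delta$. Hence $\Lambda(\beta)\le\ell_0$.

\emph{Lower bound.} Take a list $(a_j,m_j)$ whose power exceeds $\beta$. It still does so at some level $\alpha'<\alpha$. Take disjoint blocks of $\lfloor a_jk/n\rfloor$ cells. Let $O_j$ be the total count in block $j$, and let $O_0=\sum_i\binom{o_i}2$.

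Suppose that the block averages of $x_\pi$ converge to numbers $m_j'$. Under $q(x_\pi)$ the $O_j$, $j\ge1$, converge to independent Poisson variables with means $a_j(1+\varepsilon m_j')$. The expected number of coinciding pairs inside the blocks is $O(n/k)\to0$. Given the $O_j$, the other $n-O_P(1)$ observations are independent with cell probabilities $q_i'=O(1/k)$, and $k\sum_iq_i'^2\to1+\varepsilon^2$. By the Chen--Stein bound for dissociated indicators \cite{BHJ}, whose error here is $O(n^3/k^2)\to0$, their number of coinciding pairs is asymptotically Poisson with mean $\theta(1+\varepsilon^2)$. Thus $(O_0,O_1,\dots)$ converges in total variation to the second law in \eqref{poisson}, with $m_j'$ in place of $m_j$. Under the null hypothesis it converges to the first law.

Apply to $(O_0,O_1,\dots)$ the most powerful level $\alpha'$ test of \eqref{poisson}. It rejects for large values of
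\[
O_0\log(1+\varepsilon^2)+\sum_{j\ge1}O_j\log(1+\varepsilon m_j).
\]
It is quadratic-linear because $S_{n1}=(k/n)(2O_0+n)-n$. For small $\delta$ and large $n$, its size is less than $\alpha$, and its power exceeds $\beta$ whenever all block averages are within $\delta$ of the $m_j$. Lemma \ref{count}(a) with $b_n=k/n$, followed by optimization over the list, completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{complete}]
We use Birnbaum's complete class theorem \cite{Birnbaum}, also proved in \cite{MT}. It states that, for any test of $\mu=0$ based on one $N_2(\mu,I)$ observation, there is a test with a convex acceptance region, the same size, and power at least as large at every $\mu$.

For every $\rho$ satisfying \eqref{size} we have $\varepsilon_n=O((ke_*^2)^{-1/4})$. So the single choice $\delta_n=(ke_*^2)^{-1/8}+n^{-1/3}$ serves for all alternatives, and $P_n$, $H_n$ and $f_n$ do not depend on the alternative. Choose a subsequence on which $(H_n,f_n(Y))\td(Z_1,\Theta)$ under $P_n$, and put $a(t)=\E(\Theta|Z_1=t)$. Define two tests in the plane by
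\[
g_1(t_1,t_2)=\mathbf 1\{t_2>z_{a(t_1)}\},\qquad g_2(t_1,t_2)=\mathbf 1\{|t_2|>z_{a(t_1)/2}\}.
\]
For any test $g$ in the plane write $\Pi_g(\tau,u)=\E g(Z_1+\tau,Z_2+u)$. Both $g_1$ and $g_2$ have size $\E\Theta\le\alpha$.

Fix $(\rho,x)$ and $\beta$, and suppose that $\limsup\rho^2\log V_n(\phi_n,\beta)=-\ell>-\infty$ along the chosen subsequence. By Lemmas \ref{reduce} and \ref{lan}, on a further subsequence \eqref{prior} and \eqref{u} hold and $(H_n,T_n,f_n(Y))\td(Z_1,uZ_2,\Theta)$. The limit of the likelihood ratios has mean one, so they are uniformly integrable. Hence
\[
\beta\le\E\big[\Theta\exp\{\tau Z_1+uZ_2-(\tau^2+u^2)/2\}\big].
\]
The Neyman--Pearson lemma, applied conditionally on $Z_1$, gives $\beta\le\Pi_{g_1}(\tau,u)$, where $u^2\le2s_G^2\ell$. For $V_n^\pm$ the factor $\exp(uZ_2)$ is replaced by $\cosh(uZ_2)$, and we obtain
\begin{equation}\label{two}
\beta\le\Pi_{g_2}(\tau,u)=\Pi_{g_2}(\tau,-u)\quad\text{for some }u\ge0\text{ with }u^2\le2s_G^2\ell .
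\end{equation}

Let $K$ be the convex set given by Birnbaum's theorem for $g_1$, or for $g_2$ in the two-sided case. It does not depend on $(\rho,x)$ or $\beta$, and its boundary has Lebesgue measure zero. By Lemma \ref{clt}, $\phi_n^K$ has asymptotic level $\alpha$. For small $\delta$ and large $n$, the same lemma shows that its power exceeds $\beta'$ at $q(x_\pi)$ for every regular $\pi$ with $|\rho\ip w{x_\pi}-u|<\delta$. In the two-sided case this also holds at $q(-x_\pi)$. By Lemma \ref{count}(b) and (c), such $\pi$ form a proportion at least $\exp\{-\rho^{-2}(u^2/2+o(1))\}$. Since $u^2/2\le s_G^2\ell$, the theorem follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{admissible}]
The function $\Pi_c(\tau,u)$ is continuous and even in $u$, and increases strictly to one as $|u|$ grows. By Lemma \ref{clt}, the power of $\phi_n^c$ at $q(\pm x_\pi)$ is $\Pi_c(\tau,\rho\ip w{x_\pi})+o(1)$, uniformly over regular $\pi$ with $\rho\ip w{x_\pi}$ in a bounded set. Lemma \ref{count}(b) and (c) now give \eqref{clq}.

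Let $\phi_n$ satisfy the hypothesis, and suppose that the conclusion fails. Then for some $\beta_0$ and some alternatives with $s_G=1$ and $\tau=\tau_0$, there is a subsequence on which
\begin{equation}\label{contra}
\rho^2\log V_n^\pm(\phi_n,\beta_0)\to-\ell_0>-\tfrac12u_c(\tau_0,\beta_0)^2 .
\end{equation}
Construct $g_2$ on a further subsequence, as in the preceding proof. Its power is even in $u$ and nondecreasing in $|u|$.

Given $\tau>0$ and $u\ge0$, take $\beta=\Pi_c(\tau,u)$, and take alternatives with this $\tau$ and with $G$ uniform on $\{-1,1\}$. Then $u_c(\tau,\beta)=u$, so the hypothesis and \eqref{two} give
\[
\Pi_{g_2}(\tau,\pm u)\ge\Pi_c(\tau,\pm u).
\]
We finish with the argument of Stein \cite{Stein}. Comparing acceptance probabilities at the means $(t,\pm ct)$, $t>0$, yields
\[
\E\big[\{1-g_2(Z_1,Z_2)\}\exp\{t(Z_1\pm cZ_2-\psi_\alpha(c))\}\big]\le1 .
\]
Letting $t\to\infty$ shows that $g_2=1$ almost everywhere on $\{t_1+c|t_2|>\psi_\alpha(c)\}$. This set has null probability $\alpha$, and the size of $g_2$ is at most $\alpha$. So $g_2$ is its indicator almost everywhere, and $\Pi_{g_2}=\Pi_c$. Applying \eqref{two} to the alternatives in \eqref{contra} now gives $u_c(\tau_0,\beta_0)^2\le2\ell_0$, a contradiction.
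\end{proof}

\begin{thebibliography}{99}
\bibitem{Pearson} Pearson, K. (1900). On the criterion that a given system of deviations from the probable in the case of a correlated system of variables is such that it can be reasonably supposed to have arisen from random sampling. {\it Philosophical Magazine} {\bf 50}, 157--175.
\end{thebibliography}

\end{document}
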